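\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sinhc}{sinhc}
\DeclareMathOperator{\tanhc}{tanhc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\artanhc}{artanhc}
\DeclareMathOperator{\Tr}{Tr}
\def\Re{\mathop{\rm Re}\nolimits}
\def\Im{\mathop{\rm Im}\nolimits}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\fK{\mathfrak{K}}
\def\eps{\varepsilon}

\begin{document}

\title{\Large Causal Sum-of-squares Representations of Quadratic-exponential Functionals as Time-ordered Costs for Linear Quantum Stochastic Systems}
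\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum risk-sensitive control uses two kinds of cost: the mean square of a time-ordered exponential driven by a positive running cost, and the quadratic-exponential functional (QEF). The known ways of rewriting the second as the first give up either positivity or self-adjointness of the running cost. We show that, for a stable open quantum harmonic oscillator and a fixed time horizon, both can be kept. For every risk sensitivity $\theta$ and in every state, the QEF equals the time-ordered cost driven by the sum of squares of the outputs of a causal linear filter. The filter depends on $\theta$ and the horizon and comes from one Cholesky factorization. We give a necessary and sufficient condition for it to stay bounded as the horizon grows. If more outputs are allowed, a stable time-invariant filter always exists, at the price of a remainder in the exponent whose Hilbert--Schmidt norm is bounded uniformly in the horizon. When a single observable with a nonzero commutator kernel is penalised, the least number of outputs grows linearly in $\theta$. It equals $\lfloor 4\theta|G(0)|/\pi\rfloor+1$ if the Laplace transform $G$ of this kernel is nonreal at all nonzero frequencies, which covers one-mode oscillators.
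\end{abstract}

\section{Introduction}

Linear quantum control deals with open quantum harmonic oscillators (OQHOs), whose positions and momenta obey linear stochastic equations in the sense of Hudson and Parthasarathy \cite{HP,JNP}. Since these variables do not commute at different times, the classical exponential-of-integral criterion has more than one quantum version.

The version due to James \cite{J04,J05} is the mean square of a time-ordered exponential (TOE). The TOE is driven by a running cost $\Sigma(t)$, which is a positive semi-definite observable depending on the present and past of the system. The other version is the quadratic-exponential functional (QEF) of Vladimirov, Petersen and James \cite{VPJa}. It is the ordinary exponential moment of the integral of a positive quadratic form, and it yields tail and robustness estimates \cite{VPJa,VPJb}.

Two constructions express the QEF through a TOE, and both leave the class of running costs used by James. In \cite[Theorem 3]{VPJb}, the running cost is self-adjoint, but positivity is dropped. In the Lie-algebraic correspondence of \cite[Section 7]{VPJ}, which is our starting point, it is a quadratic function with a complex kernel, so that self-adjointness is dropped. Both constructions match the two costs at all times at once, whereas a control problem needs this only at its own horizon. We therefore ask whether the QEF is a criterion of the original kind, with a running cost
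\begin{equation}\label{sos}
\Sigma(t)=\zeta_1(t)^2+\dots+\zeta_k(t)^2,
\end{equation}
where the observables $\zeta_j$ are outputs of a causal linear filter fed by the system variables. If it is, how many squares are needed?

On a fixed horizon, the answer is affirmative for every risk sensitivity $\theta$, as an exact operator identity, with $k$ equal to the rank of the quadratic form (Theorem~\ref{th:exact}). The filter is the inverse of the real part of a Cholesky factor of the Bernoulli generating function, evaluated at the commutator operator. Its norm can diverge as the horizon grows, and we determine exactly when it does (Theorem~\ref{th:long}). With additional squares, a stable time-invariant filter always reproduces the exponent of the QEF up to a horizon-uniform remainder (Theorem~\ref{th:lti}). For a form of rank one with a nonzero commutator kernel, the number of squares which this requires grows linearly in $\theta$. We find it exactly under a sign condition that holds for all such one-mode systems (Theorem~\ref{th:count}).

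The closest results known to us concern finitely many quantum variables. Discrete-time links between the two costs are given in \cite{VPJc}. The modulus of a product or semigroup of quadratic exponentials is computed in \cite{AB,DK}. Exact splittings of such exponentials are developed in \cite{B}, where unitary factors are allowed and causality is not an issue. Spectral factorization is applied to the QEF in \cite{VP}, for the different purpose of reducing its growth rate in the invariant Gaussian state to a classical one. Our tools are the Gaussian randomization of \cite{VPJc,VPJg}, the Keldysh change of variables \cite{K}, and the factorization theorems of Gohberg and Krein \cite{GK1,GK2}.

Section~\ref{sec:sys} introduces the system and the two costs. Section~\ref{sec:exp} computes the quadratic exponent of a TOE driven by (\ref{sos}). Section~\ref{sec:exact} inverts this relation. Section~\ref{sec:long} studies the resulting filter on long horizons. Section~\ref{sec:lti} constructs time-invariant filters, and Section~\ref{sec:count} counts their outputs. Section~\ref{sec:conc} concludes the paper.

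\section{Open quantum harmonic oscillators and the two costs}\label{sec:sys}

We use the model of \cite[Section 2]{VPJ}. The vector $X$ of $n$ system variables obeys $\rd X=AX\rd t+B\rd W$, where $W$ is a quantum Wiener process with Ito matrix $I+iJ$. The real matrices $A$, $B$ satisfy $A\Theta+\Theta A^\rT+BJB^\rT=0$, where $\Theta$ is real, antisymmetric and nonsingular. The matrix $A$ is Hurwitz throughout. The two-point commutation relations are
\[
[X(s),X(t)^\rT]=2i\Lambda(s-t),\qquad \Lambda(\tau)=-\Lambda(-\tau)^\rT=\re^{\tau A}\Theta\quad(\tau\ge0).
\]
We fix $\theta>0$ and a weight $\Pi=S^\rT S$, where $S\in\mR^{p\times n}$ has rank $p\ge1$, and put $Z:=SX$ and
\begin{equation}\label{G}
G(s):=S(sI-A)^{-1}\Theta S^\rT,\qquad \gamma:=2\theta G,\qquad h:=i(\gamma-\gamma^*).
\end{equation}
Here, $(\cdot)^*$ is the pointwise adjoint on the imaginary axis.

For a horizon $T>0$, let $L^2_k:=L^2([0,T],\mC^k)$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For an operator $K$ between such spaces, $\overline K$ is its complex conjugate and $\Re K:=\frac12(K+\overline K)$. Thus, $\Re K$ is the real part of the kernel and not the Hermitian part. If $K=\overline K$, we call $K$ real and write $K^\rT$ for $K^*$. Let $\cV$ be the algebra of Hilbert--Schmidt operators whose kernels $K(t,s)$ vanish for $s>t$. These Volterra operators are quasinilpotent, so $I+\cV$ is a group. The \emph{commutator operator} $H=H_T$ on $L^2_p$ has the kernel $2i\theta S\Lambda(t-s)S^\rT$. It is self-adjoint and Hilbert--Schmidt, and $\overline H=-H$.

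We take $X(0)$ in the Schr\"odinger representation, which, by the Stone--von Neumann theorem, loses only an inert tensor factor. The system-field space is then a symmetric Fock space over a Hilbert space $\fK$. Its field operators $\Phi(x)=a(x)+a(x)^\dagger$ satisfy
\begin{equation}\label{weyl}
\re^{i\Phi(x)}\re^{i\Phi(x')}=\re^{-i\Im\langle x,x'\rangle}\re^{i\Phi(x+x')},\qquad
\|\Phi(x)^2\xi\|\le4(j+2)\|x\|^2\|\xi\|,
\end{equation}
where $\xi$ has at most $j$ particles, and $\re^{i\Phi(x)}$ is strongly continuous in $x\in\fK$; see \cite[Section X.7]{RS}.

A \emph{linear process} is a vector $\zeta(t)=(\Phi(z_j(t)))_{1\le j\le k}$ with $z_j\in L^2([0,T],\fK)$. Equivalently, $\zeta[u]:=\int_0^Tu^\rT\zeta\,\rd t$ is a field operator whose argument is a real-linear Hilbert--Schmidt function of the real test function $u$. The process $Z$ is linear. So is $FZ$, defined by $(FZ)[u]:=Z[F^\rT u]$, for any real bounded $F:L^2_p\to L^2_k$. If $F$ is causal, then $FZ$ is adapted. For a real bounded $N\succeq0$, put
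\[
\phi_N:=\int_0^T(LZ)(t)^\rT(LZ)(t)\,\rd t,\qquad L^\rT L=N,
\]
which does not depend on the choice of the real factor $L$. By (\ref{weyl}), finite-particle vectors are analytic for $\phi_N$, and we identify $\phi_N$ with its self-adjoint closure. In particular, $\phi_I=\varphi(T):=\int_0^TX^\rT\Pi X\,\rd t$.

With $\bE$ the quantum expectation, the QEF and the time-ordered cost are
\[
\Xi_\theta(T):=\bE\,\re^{\theta\varphi(T)},\qquad E_\theta(T):=\bE\big(R(T)^\dagger R(T)\big),
\]
where $\dot R=\frac\theta2\Sigma R$, $R(0)=I$, and $\Sigma=\zeta^\rT\zeta$ for a linear process $\zeta$. Either cost may be infinite. The equation for $R$ is of backward heat type, so we define $R:=V^{-1}$, where $V$ is the bounded strongly continuous solution of
\begin{equation}\label{V}
V(t)\xi=\xi-\frac\theta2\int_0^tV(s)\Sigma(s)\xi\,\rd s
\end{equation}
on finite-particle vectors $\xi$. Such a solution is unique: by (\ref{weyl}), iteration of (\ref{V}) converges on any interval over which $\int\sum_j\|z_j\|^2\rd t$ is small, with a threshold independent of $\xi$. Existence and invertibility are shown below. Note that $V^\dagger$ is the TOE with the parameter $-\theta$.

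\section{Quadratic exponent of a time-ordered exponential}\label{sec:exp}

Let $w$ be a classical standard Wiener process, and let $\bM$ denote classical expectation. For a real bounded $M\succeq0$ on $L^2_p$, put
\[
\cG(M):=\bM\exp\Big(i\sqrt{2\theta}\int_0^T(LZ)^\rT\rd w\Big),\qquad L^\rT L=M .
\]
The integral is $\Phi$ of a centred Gaussian vector in $\fK$ whose law depends only on $M$. We write $\sinhc$, $\tanhc$, $\artanhc$ for the even functions $\sinh x/x$, $\tanh x/x$, $\artanh x/x$. The first lemma is the Mehler formula in the randomised form of \cite{VPJg}, with the sign for which all operators are bounded.

\begin{lemma}\label{lem:mehler}
For any real bounded $L:L^2_p\to L^2_k$ and $H':=LHL^\rT$,
\begin{equation}\label{mehler}
\re^{-\theta\phi_{L^\rT L}}=(\det\cosh H')^{-1/2}\,\cG\big(L^\rT\tanhc(H')L\big).
\end{equation}
\end{lemma}

\begin{proof}
Take a real orthonormal basis $(e_j)$ in which the compact antisymmetric operator $-iH'$ is block diagonal, with blocks of order two and zero blocks of order one. Then $\phi_{L^\rT L}=\sum_j(LZ)[e_j]^2$, and different blocks commute. A block with eigenvalues $\pm\lambda$ of $H'$ gives a pair with $[\eta_1,\eta_2]=i\lambda/\theta$. By the Mehler formula \cite{H}, the Weyl symbol of $\re^{-\theta(\eta_1^2+\eta_2^2)}$ is $(\cosh\lambda)^{-1}\re^{-\theta\tanhc(\lambda)(\eta_1^2+\eta_2^2)}$. Writing this symbol as a Gaussian Fourier integral gives (\ref{mehler}) for the block. The zero blocks are classical. Hence (\ref{mehler}) holds for finitely many blocks. The partial sums converge on the core of finite-particle vectors, so their exponentials converge strongly. The right-hand sides converge because the Gaussian vectors converge in $\fK$ almost surely.
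\end{proof}

Now let $\zeta=FZ$ for a real bounded $F:L^2_p\to L^2_k$. Let $C\in\cV$ be the lower triangular part of the real antisymmetric operator $-iFHF^\rT$, and let $D:=I+CC^\rT$. Then
\begin{equation}\label{CD}
i(C-C^\rT)=FHF^\rT,\qquad D\pm FHF^\rT=(I\pm iC)(I\pm iC)^*\succ0 .
\end{equation}
Hence $\Gamma:=D^{-1/2}FHF^\rT D^{-1/2}$ satisfies $\|\Gamma\|<1$, and we can define $M(F):=F^\rT D^{-1}F$ and
\begin{equation}\label{N}
N(F):=F^\rT D^{-1/2}\artanhc(\Gamma)D^{-1/2}F=\frac12\int_{-1}^1F^\rT(D+\lambda FHF^\rT)^{-1}F\,\rd\lambda .
\end{equation}
For running costs (\ref{sos}), the next lemma gives the exponent in \cite[Section 6]{VPJ} explicitly. It is a counterpart of the finite-dimensional formulas in \cite{AB,DK}.

\begin{lemma}\label{lem:exp}
The solution of (\ref{V}) exists. The operator $V(T)$ is an injective contraction with dense range, and
\begin{equation}\label{RR}
V(T)V(T)^\dagger=\re^{-\theta\phi_{N(F)}},\qquad R(T)^\dagger R(T)=\re^{\theta\phi_{N(F)}} .
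\end{equation}
\end{lemma}

\begin{proof}
Put $x_t:=\sqrt\theta\int_0^t\sum_jz_j\rd w_j$, $\beta_t:=\int_0^t\Im\langle\rd x,x\rangle$ and $U_t(w):=\re^{i\beta_t}\re^{i\Phi(x_t)}$. For a finite-particle $\xi$, the map $(x,\beta)\mapsto U\xi:=\re^{i\beta}\re^{i\Phi(x)}\xi$ is smooth. By (\ref{weyl}), its first and second derivatives in the direction $(z,\Im\langle z,x\rangle)$ are $iU\Phi(z)\xi$ and $-U\Phi(z)^2\xi$. The Ito formula gives
\[
\rd U_t\,\xi=U_t\big(i\sqrt\theta\,\zeta^\rT\rd w-\tfrac\theta2\Sigma\,\rd t\big)\xi .
\]
Since $U_t$ is unitary, the stochastic integral has zero mean, and the contractions $V(t):=\bM U_t$ solve (\ref{V}).

Let $w'$ be an independent copy of $w$, with the corresponding process $x'$. Put $w_\pm:=(w\pm w')/\sqrt2$ and $\cB(w,w'):=\int_0^T\rd w(t)^\rT\int_0^tC(t,s)\rd w'(s)$. For $s<t$, the entries of $C(t,s)$ are $2\theta\Im\langle z_j(t),z_l(s)\rangle$. Therefore, $2\beta_T=\cB(w,w)$ and $2\Im\langle x_T,x_T'\rangle=\cB(w,w')-\cB(w',w)$. By (\ref{weyl}) and bilinearity,
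\[
U_T(w)U_T(w')^\dagger=\re^{i\cB(w_-,w_+)}\exp\Big(i\sqrt{2\theta}\int_0^T\zeta^\rT\rd w_-\Big).
\]
The Wiener processes $w_\pm$ are independent. Averaging over $w_+$ turns the scalar factor into $\exp(-\frac12\|C^\rT\dot w_-\|^2)$. As is seen in an eigenbasis of $CC^\rT$, this weight has mean $(\det D)^{-1/2}$ and changes the covariance of the white noise $\dot w_-$ to $D^{-1}$. Hence
\begin{equation}\label{VV}
V(T)V(T)^\dagger=(\det D)^{-1/2}\cG(M(F)).
\end{equation}

The operator $L:=\artanhc(\Gamma)^{1/2}D^{-1/2}F$ is real because $\overline\Gamma=-\Gamma$, and
\begin{equation}\label{L}
L^\rT L=N(F),\qquad LHL^\rT=\artanh\Gamma,\qquad L^\rT\tanhc(LHL^\rT)L=M(F).
\end{equation}
As $\cosh\artanh x=(1-x^2)^{-1/2}$, the right-hand sides of (\ref{mehler}) and (\ref{VV}) coincide if
\[
(\det D)^2\det(I-\Gamma^2)=1 .
\]
For a nilpotent $C$ of finite rank, this follows from $\det D\det(I\pm\Gamma)=|\det(I\pm iC)|^2=1$. Such real operators are dense among the real elements of $\cV$, and both determinants are continuous functions of $C$ in the norm $\|\cdot\|_2$. This proves the first equality in (\ref{RR}), which shows that $V(T)^\dagger$ is injective.

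Time reversal changes the sign of $\beta_T$, so $V(T)^\dagger$ is the operator $V(T)$ of the process $\zeta(T-\cdot)$. Hence $V(T)$ is injective too, and inversion gives the second equality.
\end{proof}

\section{Exact causal representation on a finite horizon}\label{sec:exact}

Let $\cF$ be the group of real elements of $I+\cV$ on $L^2_p$. These are the causal filters
\[
\zeta(t)=Z(t)+\int_0^tK(t,s)Z(s)\,\rd s
\]
with real square integrable kernels. As in \cite{VPJ}, let $\Upsilon(z):=(\re^z-1)/z$, and let $\mho:=1/\Upsilon$ be the generating function of the Bernoulli numbers, so that
\begin{equation}\label{mho}
\mho(-2x)=x\coth x+x>0,\qquad x\in\mR .
\end{equation}
We use the following Cholesky factorization \cite[Chapter IV]{GK2}: a positive definite operator on $L^2_p$ which differs from $I$ by a Hilbert--Schmidt operator equals $YY^*$ for exactly one $Y\in I+\cV$.

\begin{theorem}\label{th:exact}
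Let $\theta,T>0$ be arbitrary. The map $F\mapsto N(F)$ is a bijection from $\cF$ onto the set of real positive definite operators $N$ with $\|N-I\|_2<\infty$. The filter corresponding to $N=I$ is
\begin{equation}\label{FT}
F_T=(\Re Y_T)^{-1},\qquad\text{where}\quad Y_TY_T^*=\mho(-2H_T),\quad Y_T\in I+\cV .
\end{equation}
The running cost $\Sigma=(F_TZ)^\rT(F_TZ)$ is adapted, is a sum of $p$ squares of observables, and
\begin{equation}\label{main}
R(T)^\dagger R(T)=\re^{\theta\varphi(T)} .
\end{equation}
In particular, $E_\theta(T)=\Xi_\theta(T)$ in every quantum state. If $G\ne0$ and $0<t<T$, then $F_t$ is not the restriction of $F_T$ to $[0,t]$.
\end{theorem}

\begin{proof}
By (\ref{N}), the map takes $\cF$ into the stated set. For $N$ in this set, put $H_N:=N^{1/2}HN^{1/2}$ and $M_N:=N^{1/2}\tanhc(H_N)N^{1/2}$. We claim that
\begin{equation}\label{NM}
N(F)=N\quad\Longleftrightarrow\quad M(F)=M_N .
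\end{equation}
If $N(F)=N$, then $L$ in (\ref{L}) is $ON^{1/2}$ with an isometry $O$, and the last equality in (\ref{L}) gives $M(F)=M_N$. If $M(F)=M_N$, then $D^{-1/2}F=O\tanhc(H_N)^{1/2}N^{1/2}$ with an isometry $O$. Hence $\Gamma=O\tanh(H_N)O^\rT$, and (\ref{N}) gives $N(F)=N$.

By (\ref{mho}), the operator
\begin{equation}\label{YY}
M_N^{-1}+H=N^{-1/2}\mho(-2H_N)N^{-1/2}
\end{equation}
is positive definite and differs from $I$ by a Hilbert--Schmidt operator. Let $Y=Y_1+iY_2$ be its Cholesky factor, with $Y_1\in\cF$ and a real $Y_2\in\cV$. Since $M_N$ is real and $H$ is imaginary,
\begin{equation}\label{parts}
Y_1Y_1^\rT+Y_2Y_2^\rT=M_N^{-1},\qquad i(Y_2Y_1^\rT-Y_1Y_2^\rT)=H .
\end{equation}
Put $F:=Y_1^{-1}$. The second equality reads $i(FY_2-(FY_2)^\rT)=FHF^\rT$. Since $FY_2\in\cV$, it identifies the triangular part: $C=FY_2$. The first equality then reads $F^{-1}DF^{-\rT}=M_N^{-1}$, so $N(F)=N$ by (\ref{NM}).

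Conversely, let $F\in\cF$ satisfy $N(F)=N$. By (\ref{CD}) and (\ref{NM}), the operator $F^{-1}(I+iC)\in I+\cV$ is a Cholesky factor of (\ref{YY}). It therefore equals $Y$, whence $F^{-1}=\Re Y$. This proves the bijection and (\ref{FT}), and Lemma~\ref{lem:exp} gives (\ref{main}).

Finally, let $P$ be the projection onto functions supported in $[0,t]$, and suppose $F_t=PF_TP$. By causality, the formula $Y=F^{-1}(I+iC)$ gives $Y_t=PY_TP=PY_T$. Hence $\mho(-2H_t)=P\mho(-2H_T)P$. The function $\mho$ is strictly convex on $\mR$. By the equality case of Jensen's inequality, every eigenvector of $H_t=PH_TP$ in the range of $P$ is an eigenvector of $H_T$. Thus $(I-P)H_TP=0$, so $S\re^{\tau A}\Theta S^\rT$ vanishes on an interval, and $G=0$.
\end{proof}

If $Z[u]\ne0$ for all $u\ne0$, then $\phi_N$ determines $N$, and $F_T$ is the only filter in $\cF$ satisfying (\ref{main}). The coefficient of $\rd W(s)$ in $Z[u]$ is $\int_s^Tu(t)^\rT S\re^{(t-s)A}B\,\rd t$, so this condition holds if $B$ has full row rank. By the Titchmarsh convolution theorem, it also holds whenever $p=1$. Indeed, $S\re^{tA}B\not\equiv0$ because $\Theta=\int_0^\infty\re^{tA}BJB^\rT\re^{tA^\rT}\rd t$ is nonsingular.

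For $H=0$, the bijection is the classical causal factorization $N=F^\rT F$. As a quantum check, replace $[0,T]$ by two instants carrying a position $\eta_1$ and a momentum $\eta_2$, with $[\eta_1,\eta_2]=i$. The Cholesky factorization of the $2\times2$ matrix $\mho(-2H)$ gives $F^2={\rm diag}(\tanhc\theta,\sinhc2\theta)$. This recovers the known splitting \cite[Remark 2.4]{AB}
\[
\re^{-\theta(\eta_1^2+\eta_2^2)}=\re^{-\frac12\tanh(\theta)\eta_1^2}\,\re^{-\frac12\sinh(2\theta)\eta_2^2}\,\re^{-\frac12\tanh(\theta)\eta_1^2}.
\]

\section{The exact filter on long horizons}\label{sec:long}

Let $\cA$ consist of the matrix functions $a(s)=a(\infty)+\int_\mR\re^{-st}\check a(t)\rd t$ on the imaginary axis with $|\check a(t)|\le{\rm const}\cdot\re^{-\delta|t|}$ for some $\delta>0$. The Wiener norm of $a$ is $|a(\infty)|+\int|\check a|\rd t$. The subclass $\cA_+$ of \emph{stable causal} functions is specified by $\check a(t)=0$ for $t<0$. The projection $[a]_+$ keeps only the integral over $t>0$. We put $a^\#(s):=\overline{a(\overline s)}$ and call $a$ \emph{real} if $a^\#=a$. Thus $\gamma^\#=\gamma$ and $h^\#=-h$. A square $a\in\cA_+$ is called \emph{outer} if $\det a$ has no zeros in the closed right half-plane, including $\infty$.

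We use the following standard facts of Wiener--Hopf theory \cite{GK1}. The class $\cA$ is closed under products and analytic functional calculus, and outer functions are invertible in $\cA_+$. If $a\in\cA$ is positive definite on $i\mR\cup\{\infty\}$, then $a=yy^*$ for a unique outer $y$ with $y(\infty)\succ0$. This \emph{spectral factor} is real if $a$ is real, and it is close to $I$ in the Wiener norm if $a$ is. (Exponential decay passes from $a$ to $y$ through $y=a(y^*)^{-1}$.)

Let $\cT(a)$ be the convolution operator with the transfer function $a$, compressed to $[0,T]$. Then $H=\cT(h)$, and $\cT$ is multiplicative on $\cA_+$. For a family of operators $K=(K_T)_{T>0}$, we write
\[
K\sim a\qquad\text{if}\qquad\sup_{T>0}\|K_T-\cT(a)\|_2<\infty .
\]

\begin{lemma}\label{lem:sim}
{\rm(i)} The relation $K\sim a$ determines $a$ and respects sums, products, adjoints and conjugation. If $a^{-1}\in\cA$ and $\sup_T\|K_T^{-1}\|<\infty$, then $K^{-1}\sim a^{-1}$. Also, $\chi(H)\sim\chi(h)$ for any function $\chi$ analytic near $\mR$.

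{\rm(ii)} Let $K_T\in I+\cV$ and $K\sim a\in\cA_+$. Then $\|K_T^{-1}\|$ is bounded if $a$ is outer, and tends to infinity as $T\to\infty$ otherwise.
\end{lemma}

\begin{proof}
(i) If $\|\cT(a)\|_2$ is bounded, then $a(\infty)=0$ and $\int(T-|t|)_+|\check a|^2\rd t$ is bounded, so $a=0$. Here, $|\cdot|$ is the Frobenius norm. The block of the convolution operator which maps the complement of $[0,T]$ to $[0,T]$ has Hilbert--Schmidt norm at most $c_a:=(\int|t||\check a|^2\rd t)^{1/2}$. Hence $\|\cT(a)\cT(b)-\cT(ab)\|_2\le c_a\|b\|_\infty$. This gives the claim for products, and also
\begin{equation}\label{inv}
\|K^{-1}-\cT(a^{-1})\|_2\le\|K^{-1}\|\,\big(\|K-\cT(a)\|_2+c_a\big)\|a^{-1}\|_\infty .
\end{equation}
For $\chi(H)$, apply (\ref{inv}) to $zI-H$ in a Cauchy integral around $[-\|h\|_\infty,\|h\|_\infty]$.

(ii) Carleman's inequality \cite[Section XI.6]{DS} gives $\|(I+Q)^{-1}\|\le\exp\frac12(1+\|Q\|_2^2)$ for $Q\in\cV$. The difference $K-\cT(a)$ lies in $\cV$ and has a bounded Hilbert--Schmidt norm. Thus each of $\|K^{-1}\|$, $\|\cT(a)^{-1}\|$ is bounded by a fixed increasing function of the other. If $a$ is outer, then $\cT(a)^{-1}=\cT(a^{-1})$ is bounded uniformly in $T$. Otherwise, $a(s_0)^*v=0$ for some $v\ne0$ and $\Re s_0\ge0$, and $u(t):=\re^{-\overline{s_0}t}v$ satisfies $\|\cT(a)^*u\|/\|u\|\to0$.
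\end{proof}

\begin{theorem}\label{th:long}
Let $y$ be the spectral factor of $\mho(-2h)$, and let $y_1:=\frac12(y+y^\#)$. If $y_1$ is outer, then the filters (\ref{FT}) are uniformly bounded and $F\sim y_1^{-1}$. Otherwise, $\|F_T\|\to\infty$ as $T\to\infty$.

For $p=1$, the first case holds if and only if $\cos(2\theta G(s))\ne0$ for all $\Re s\ge0$, and then
\begin{equation}\label{cos}
y_1^{-1}=\frac{\rho}{\cos(2\theta G)},\qquad\text{where $\rho$ is the spectral factor of $\sinhc h$.}
\end{equation}
\end{theorem}

\begin{proof}
Put $Q:=\cT(y^{-1})Y_T\in I+\cV$. By Lemma~\ref{lem:sim}(i), $QQ^*\sim I$. Also, $Q^{-1}$ is uniformly bounded, since $\|Y_T^{-1}\|^2=\|\Upsilon(-2H)\|$. In the identity
\[
(Q^*-I)-(Q^{-1}-I)=Q^{-1}(QQ^*-I),
\]
the two terms on the left have kernels on opposite sides of the diagonal. They are orthogonal in the Hilbert--Schmidt sense, so $\|Q-I\|_2$ is bounded. Hence $Y\sim y$ and $\Re Y\sim y_1$, and Lemma~\ref{lem:sim} gives both alternatives.

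For $p=1$, we have $\mho(-2h)=\re^h/\sinhc h$ and $|\re^{i\gamma}|^2=\re^h$. Therefore, $y=\re^{i\gamma}/\rho$. Since $\gamma$ and $\rho$ are real, $y_1=(\cos\gamma)/\rho$.
\end{proof}

For $p=1$ and $G\ne0$, the filter diverges for all large $\theta$, because $2\theta G$ then takes one of the values $\pm\pi/2$ on the positive half-line. For $p>1$, there need not be a threshold. Consider the cavity with $S=I_2$, $\Theta=\frac12\mathbf J$ and $A=-\mu I_2+\omega_0\mathbf J$, where $\mu>0$ and $\mathbf J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. All the functions above are diagonal in an eigenbasis of $\mathbf J$, so again $y_1=\rho^{-1}\cos\gamma$. The eigenvalues $\pm i\theta/(s+\mu\mp i\omega_0)$ of $\gamma(s)$ are nonreal for $\Re s\ge0$. Hence the filters are uniformly bounded for every $\theta$.

\section{Stable time-invariant filters}\label{sec:lti}

We now ask for one running cost which serves all horizons, and we allow more than $p$ squares.

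\begin{definition}\label{def}
A real $k\times p$ function $f\in\cA_+$ \emph{reproduces the QEF} if $N(\cT(f))\sim I$. This means that the TOE driven by the $k$ squared outputs of the filter $f$ satisfies $R(T)^\dagger R(T)=\re^{\theta\phi_{N_T}}$, where $N_T$ is given by (\ref{N}) and $\sup_T\|N_T-I\|_2<\infty$.
\end{definition}

The remainder $N_T-I$ has the size of a boundary term: any nonzero stationary error would have a norm of order at least $\sqrt T$. For a real $f\in\cA_+$, put
\begin{equation}\label{c}
c=c_f:=[f(\gamma-\gamma^*)f^*]_+,\qquad\text{so that}\quad i(c-c^*)=fhf^* .
\end{equation}
Call $f$ \emph{admissible} if $I+ic$ is outer. Then so is $I-ic=(I+ic)^\#$, and we define
\begin{equation}\label{nu}
\nu_f:=\frac12\int_{-1}^1f^*(I+cc^*+\lambda fhf^*)^{-1}f\,\rd\lambda,\qquad
\kappa_f:=f^*(I-ic^*)^{-1}(I+ic)^{-1}f,
\end{equation}
\begin{equation}\label{alpha}
\alpha_f:=\frac1{2i}\big(\ln\det(I+ic)-\ln\det(I-ic)\big).
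\end{equation}
The logarithms are continuous in the closed right half-plane and vanish at $\infty$.

\begin{lemma}\label{lem:crit}
A filter $f$ reproduces the QEF if and only if it is admissible and $\kappa_f=\Upsilon(-2h)$. For $p=1$, every admissible $f$ satisfies
\begin{equation}\label{phase}
\alpha_f=[\nu_f(\gamma-\gamma^*)]_+ .
\end{equation}
If, in addition, $G\ne0$, then the condition $\kappa_f=\Upsilon(-2h)$ is equivalent to $\alpha_f=\gamma$.
\end{lemma}

\begin{proof}
Let $F=\cT(f)$. Then $FHF^\rT\sim fhf^*$. Triangular truncation does not increase $\|\cdot\|_2$, so $C\sim c$ and $D\sim I+cc^*$.

Suppose $\|N(F)\|$ is bounded in $T$. By (\ref{L}), $\|\artanh\Gamma\|\le\|N(F)\|\|H\|$, so $\|\Gamma\|$ stays away from $1$. Since $(I+iC)(I+iC)^*\succeq(1-\|\Gamma\|)I$, Lemma~\ref{lem:sim}(ii) shows that $f$ is admissible.

Now let $f$ be admissible. For $|\lambda|\le1$, the operator $D+\lambda FHF^\rT$ is a convex combination of the two positive operators in (\ref{CD}), and is therefore uniformly positive. By (\ref{N}) and (\ref{inv}), $N(F)\sim\nu_f$. Thus $f$ reproduces the QEF exactly when $\nu_f=I$. The proof of (\ref{NM}), applied to matrices at each frequency, shows that this is equivalent to
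\begin{equation}\label{m}
m:=f^*(I+cc^*)^{-1}f=\tanhc h .
\end{equation}
Since $\kappa_f=f^*(I+cc^*+fhf^*)^{-1}f=m(I+hm)^{-1}$, the first claim follows from (\ref{mho}).

For $p=1$, the product of $h$ and the integrand in (\ref{nu}) is $\partial_\lambda\ln\det(I+cc^*+\lambda fhf^*)$. Hence
\[
h\nu_f=\ln|\det(I+ic)|-\ln|\det(I-ic)|=i(\alpha_f-\alpha_f^*),
\]
which gives (\ref{phase}). If $G\ne0$, the rational function $h$ has finitely many zeros, so $\nu_f=1$ is equivalent to $\alpha_f=\gamma$.
\end{proof}

Definition~\ref{def} has the following consequence for the costs. In the invariant Gaussian state, the real covariance operator $P$ of $Z$ is of trace class, with $\|P\|_2=O(\sqrt T)$. For $N=N(F)$ and $M=M(F)$,
\[
\ln\bE\,\re^{\pm\theta\phi_N}=-\tfrac12\Tr\ln\cosh(N^{1/2}HN^{1/2})-\tfrac12\ln\det(I\mp2\theta P^{1/2}MP^{1/2}).
\]
For the lower sign, this is the average of (\ref{mehler}). For the upper sign, it follows by analytic continuation if $2\theta\|P^{1/2}MP^{1/2}\|<1$; cf.\ \cite{VPJq}. The QEF is the case $N=I$, $M=\tanhc H$. For a reproducing filter, $\|N-I\|_2$ and, by (\ref{m}), $\|M-\tanhc H\|_2$ are bounded, while $\|H\|_2=O(\sqrt T)$. By H\"older's inequality, the logarithms of the two costs differ by $O(\sqrt T)$, so their growth rates agree. This always holds at $-\theta$. It holds at $+\theta$ if the norm condition is satisfied for both costs with a margin uniform in $T$.

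\begin{theorem}\label{th:lti}
For every OQHO with a Hurwitz matrix $A$, every nonzero $\Pi\succeq0$ and every $\theta>0$, there is a real stable causal time-invariant filter with finitely many outputs which reproduces the QEF.
\end{theorem}

\begin{proof}
We use many weak copies of $Z$, delayed by all-pass filters so that $c$ becomes triangular, followed by one block which removes the error exactly.

\emph{Triangular structure.} Let $\delta\in(0,1)$, let $l$ be a large integer, and put $\eps:=(1-\delta)/l$, with $\eps\|\gamma\|_\infty<1$. The real function $b(s):=\det(sI+A)/\det(sI-A)$ belongs to $\cA_+$, has modulus one on $i\mR$, and satisfies $bh\in\cA_+$. Let $f$ consist of the $p\times p$ blocks
\[
f_j:=\sqrt\eps\,b^jI\quad(0\le j<l),\qquad f_l:=b^lu,
\]
where a real $u\in\cA_+$ is to be chosen. For $j>j'$, the function $f_jhf_{j'}^*$ lies in $\cA_+$ and vanishes at $\infty$. Hence $I+ic$ is block lower triangular, with these functions below the diagonal and with $I+i\eps\gamma,\dots,I+i\eps\gamma,I+ic_u$ on it. In particular, $f$ is admissible if $u$ is. Put
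\[
\sigma:=I-\eps h(I+i\eps\gamma)^{-1}=(I+i\eps\gamma^*)(I+i\eps\gamma)^{-1},\qquad
\kappa_0:=\eps(I-i\eps\gamma^*)^{-1}(I+i\eps\gamma)^{-1}.
\]
Forward substitution shows that the $j$th block of $(I+ic)^{-1}f$ is $(I+ic_{jj})^{-1}f_j\sigma^j$. By Lemma~\ref{lem:crit}, it suffices to find an admissible $u$ with $\kappa_u=q$, where the Hermitian function $q\in\cA$ is defined by
\begin{equation}\label{q}
\sum_{j=0}^{l-1}(\sigma^*)^j\kappa_0\sigma^j+(\sigma^*)^lq\,\sigma^l=\Upsilon(-2h)=\int_0^1\re^{-2\tau h}\rd\tau .
\end{equation}

\emph{The function $q^{-1}-h$ is real.} We have $(\sigma^\#)^{-1}=I-\eps h(I-i\eps\gamma^*)^{-1}$, and direct multiplication gives
\[
h\sigma^*=(\sigma^\#)^{-1}h,\qquad I-2h\kappa_0=(\sigma^\#)^{-1}\sigma .
\]
After left multiplication of (\ref{q}) by $2h$, the sum telescopes, and $I-2hq=(\sigma^\#)^l\re^{-2h}\sigma^{-l}$. The operation $\#$ inverts the right-hand side. Hence $(I-2hq)(I+2hq^\#)=I$, that is,
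\[
h\,(q^\#-q-2qhq^\#)=0 .
\]
At each frequency, $q$ is a continuous function of the matrix $\gamma$, and $\#$ amounts to replacing $\gamma$ by $-\gamma$. The computation is valid for any complex matrix $\gamma$ with $\eps\|\gamma\|<1$, and those with $\det h\ne0$ are dense. The factor $h$ can therefore be removed. When $q$ is invertible, the result reads $q^{-1}-h=(q^{-1}-h)^\#$.

\emph{The last block.} In the Wiener norm, $\sigma=I-\eps h+O(\eps^2)$ and $\kappa_0=\eps I+O(\eps^2)$. Thus (\ref{q}) gives $q\to\int_0^\delta\re^{-2\tau h}\rd\tau$ as $l\to\infty$, and $q(\infty)=\delta I$. Taking $\delta$ small and then $l$ large makes $q/\delta$ as close to $I$ as desired. Let $y=y_1+iy_2$ be the spectral factor of $q^{-1}$, with real $y_1,y_2\in\cA_+$. Then $\sqrt\delta\,y$ is close to $I$, so $y_1$ is outer, and $y_2(\infty)=0$. Put $u:=y_1^{-1}$. As in (\ref{parts}), the reality of $q^{-1}-h$ gives $i(y_2y_1^*-y_1y_2^*)=h$, whence $c_u=uy_2$. Therefore, $I+ic_u=uy$ is outer, and $\kappa_u=(yy^*)^{-1}=q$.
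\end{proof}

\section{The least number of squares}\label{sec:count}

Let $k(\theta)$ be the least number of outputs of a filter which reproduces the QEF. We now assume that $p=1$ and $G\ne0$. Let $\omega_1<\dots<\omega_r$ be the real frequencies at which the odd function $\Im G(i\omega)$ changes sign, so that $r$ is odd, and put
\[
g_-:=\frac1r\Big|\sum_{j=1}^r(-1)^jG(i\omega_j)\Big|,\qquad
g_+:=\max\{|G(i\omega)|:\ \omega\in\mR,\ G(i\omega)\in\mR\}.
\]
Both constants are read off the points where the Nyquist plot of $G$ meets the real axis.

\begin{theorem}\label{th:count}
Let $p=1$ and $G\ne0$. Then $g_->0$ and, for all $\theta>0$,
\begin{equation}\label{bounds}
\frac{4\theta g_-}\pi<k(\theta)\le\Big\lfloor\frac{4\theta g_+}\pi\Big\rfloor+1 .
\end{equation}
If $\Im G(i\omega)\ne0$ for all $\omega\ne0$, then
\begin{equation}\label{exactk}
k(\theta)=\Big\lfloor\frac{4\theta|G(0)|}\pi\Big\rfloor+1 .
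\end{equation}
\end{theorem}

\begin{proof}
\emph{Positivity of $g_-$.} The closed Nyquist curve crosses the real axis, in alternating directions, at the points $x_j:=G(i\omega_j)$ and at $x_{r+1}:=0$. By the argument principle, for a real $x$ off the curve, the number of solutions of $G(s)=x$ in the right half-plane is $\pm\sum_{j:\,x_j>x}(-1)^j$, with a sign independent of $x$. The integral of this number over $x\in\mR$ is thus $rg_-$. It is positive because $G$ is real and nonconstant on $(0,\infty)$.

\emph{Lower bound.} Let $f$ reproduce the QEF with $k$ outputs. Put $a_\pm(\omega):=\Im\ln\det(I\pm ic(i\omega))$. By Lemma~\ref{lem:crit}, $a_+-a_-=2\Re\gamma(i\omega)$. Hence
\[
a:=\tfrac12(a_++a_-)=a_\pm\mp\Re\gamma(i\omega),\qquad a(\pm\infty)=0 .
\]
Let $\omega_0:=-\infty$ and $\omega_{r+1}:=+\infty$. At each $\omega_j$, we have $h=0$, so $c(i\omega_j)$ is Hermitian by (\ref{c}). Put
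\[
e_j:=\Tr\arctan c(i\omega_j)-\gamma(i\omega_j),\qquad e_0=e_{r+1}=0 .
\]
Suppose $\pm h\ge0$ on $[\omega_j,\omega_{j+1}]$. There, the Hermitian part of $I\pm ic$ is $I\pm\frac12hff^*\succeq I$, so its eigenvalues lie in the open right half-plane. The sum of their principal arguments is then continuous and differs from $a_\pm$ by a constant. At the endpoints, this sum equals $\pm\Tr\arctan c$. The increment of $a$ over the interval is therefore $\pm(e_{j+1}-e_j)$. The signs alternate and the increments add up to zero, which gives the sum rule
\begin{equation}\label{sum}
\sum_{j=1}^r(-1)^j\Tr\arctan c(i\omega_j)=2\theta\sum_{j=1}^r(-1)^jG(i\omega_j).
\end{equation}
Each trace is less than $k\pi/2$ in modulus. Hence $2\theta g_-<k\pi/2$.

\emph{Upper bound.} We first construct scalar filters with a prescribed phase (\ref{alpha}). Let $\mu\in\cA$ be real and positive on $i\mR\cup\{\infty\}$, put $\beta:=[\mu(\gamma-\gamma^*)]_+$, and suppose $\cos\beta$ is outer. Let $f_\mu$ be the spectral factor of $\mu\sinhc(\mu h)$ divided by $\cos\beta$. This is a real element of $\cA_+$. On the imaginary axis,
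\[
\tan\beta-(\tan\beta)^*=\frac{\sin(\beta-\beta^*)}{|\cos\beta|^2}=\frac{-i\sinh(\mu h)}{|\cos\beta|^2}=|f_\mu|^2(\gamma-\gamma^*).
\]
Hence $c_{f_\mu}=\tan\beta$. Since $1\pm i\tan\beta=\re^{\pm i\beta}/\cos\beta$, the filter $f_\mu$ is admissible, with $\alpha_{f_\mu}=\beta$ and, by (\ref{phase}), $\nu_{f_\mu}=\mu$.

Now let $k>4\theta g_+/\pi$ be an integer. The Nyquist curve of $\gamma/k$ avoids the real rays $|x|\ge\pi/2$. By the argument principle, $\gamma/k$ omits them in the whole right half-plane, so $\cos(\gamma/k)$ is outer and $f_{1/k}$ is defined.

Let $u$ be a real stable rational function close to $f_{1/k}$ in the Wiener norm. Such functions exist because polynomials times $\re^{-t}$ are dense in $L^1(0,\infty)$. If $u$ is close enough, it is admissible, $\alpha_u$ is uniformly close to $\gamma/k$ in the closed right half-plane, and, by (\ref{nu}), the real function $\nu_u$ is uniformly close to $1/k$. Then $\mu:=1-(k-1)\nu_u$ is positive. By (\ref{phase}), the corresponding $\beta$ is $\gamma-(k-1)\alpha_u$. It is close to $\gamma/k$, so $\cos\beta$ is outer and $f_\mu$ is defined.

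Since $u^*h$ is rational, there is a real stable rational all-pass function $b$ with $bu^*h\in\cA_+$. Put
\[
f:=(u,\ bu,\ \dots,\ b^{k-2}u,\ b^{k-1}f_\mu)^\rT .
\]
The entries of $fhf^*$ below the diagonal lie in $\cA_+$ and vanish at $\infty$. Thus $c_f$ is lower triangular, with the diagonal $c_u,\dots,c_u,\tan\beta$. Therefore, $f$ is admissible and $\alpha_f=(k-1)\alpha_u+\beta=\gamma$. By Lemma~\ref{lem:crit}, it reproduces the QEF, which completes the proof of (\ref{bounds}).

Under the last hypothesis of the theorem, $r=1$, $\omega_1=0$ and $g_-=g_+=|G(0)|$, so (\ref{exactk}) follows from (\ref{bounds}).
\end{proof}

The hypothesis of (\ref{exactk}) says that $G$ or $-G$ is strictly negative imaginary in the sense of \cite{LP}. For a one-mode oscillator with a weight of rank one, $S\Theta S^\rT=0$, and hence
\[
G(s)=\frac{SA\Theta S^\rT}{s^2-s\Tr A+\det A},\qquad
k(\theta)=\Big\lfloor\frac{4\theta\,|SA\Theta S^\rT|}{\pi\det A}\Big\rfloor+1 .
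\]
Indeed, $\Tr A<0$, so the hypothesis holds unless $G=0$, in which case $f=1$ suffices. Under this hypothesis, the first jump of $k(\theta)$ occurs at $\theta=\pi/(4|G(0)|)$, which is also where the exact filter starts to diverge in Theorem~\ref{th:long}.

The sum rule (\ref{sum}) explains the formula. The QEF prescribes the phase $2\theta G(0)$ at zero frequency, and each square supplies less than $\pi/2$ of it. This resembles the bound on the spectral shift function by the rank of a perturbation \cite{BY}.

These thresholds concern operators and do not involve a state. In a particular state, the QEF may become infinite at a smaller $\theta$. However, by (\ref{RR}), the same filters represent $\re^{-\theta\varphi(T)}$ through the TOE with the parameter $-\theta$, and there both costs are finite in every state.

\section{Conclusion}\label{sec:conc}

On a fixed horizon, the QEF of a stable OQHO is exactly a time-ordered risk-sensitive cost with a positive, self-adjoint and adapted running cost. A stable time-invariant sum of squares achieves the same up to a horizon-uniform Hilbert--Schmidt remainder in the exponent. For a single penalised observable with a nonzero commutator kernel, the number of squares must grow linearly with the risk sensitivity.

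The exact value of $k(\theta)$ remains open when the Nyquist plot meets the real axis at nonzero frequencies, as does its growth for weights of higher rank. Our filters need not be finite-dimensional, and they depend on the commutator kernel, which feedback can change. Their use in controller synthesis is not addressed here.

\end{document}
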